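# Size Bounds for LP Formulations of Restless Bandits with Limited Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how large a linear program (LP) must be to approximate the achievable region of one partially observed arm. Liu and Jia (2023) reduce such an arm to a finite one by cutting its belief tree at a finite depth and merging nearby beliefs. We show that these two reductions are nearly optimal among all LPs whose constraints do not depend on the rewards. For binary observations, effective horizon $T$ and inverse-polynomial accuracy, the worst-case size is $2^{\Theta(T)}$, even if accuracy is required only when the arm is PCL-indexable. With $M$ hidden states, discount factor $1-1/M$ and accuracy $M^{-5}$, it lies between $2^{\Omega(M/\log M)}$ and $2^{O(M\log M)}$. If each observation is also wrong with probability at most $\eta\in[M^{-1/10},1/8]$, it is $M^{\Theta(\log M/\log(1/\eta))}$. No complexity-theoretic assumption is used.

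## 1 Introduction

In a restless multi-armed bandit, a player repeatedly activates some of several arms, all of which keep evolving. Whittle (1988) relaxed this problem into single-arm problems with a subsidy for passivity. The achievable region method solves these by linear programming: the dynamics give the constraints and the rewards give the objective (Coffman and Mitrani, 1980; Bertsimas and Niño-Mora, 1996). Under the partial conservation laws (PCL) of Niño-Mora (2001), a greedy algorithm solves the LP and returns the Whittle index. A fully observed arm with $M$ states needs only $2M$ inequalities.

Liu and Jia (2023) extended the method to a hidden Markov chain that is observed, with errors, only when activated. Their LP has variables for every reachable belief. To make it finite, they truncate the belief tree and merge beliefs within Euclidean distance $\varepsilon$. The resulting state spaces are small in their examples. This raises the question of whether better merging, interpolation, or different variables could always give a small LP.

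The main contribution of this paper is a negative answer with nearly matching upper bounds. The truncated tree is optimal up to a constant in the exponent, even for PCL-indexable arms. The $\varepsilon$-net is optimal up to logarithmic factors in the exponent. Polynomial size can be guaranteed exactly when the error probability of the sensor is polynomially small, so a sensor that is right 99% of the time does not suffice. The constructions use an event that is visible at the moment it occurs and pays later. Although the player cannot influence the chain, this makes the reward a quadratic function of the actions.

To our knowledge, these are the first superpolynomial lower bounds on LP formulations of a single arm. The hardness results of Papadimitriou and Tsitsiklis (1987, 1999) concern controlled chains or many coupled arms, and exclude efficient algorithms only under complexity assumptions. Kutay et al. (2026) bound the memory of controllers rather than the size of LPs. Closest to our result on accurate sensors is Golowich et al. (2023). They plan in observable partially observed decision processes in quasi-polynomial time, using short observation windows, and prove a lower bound under the Exponential Time Hypothesis. Our upper bound also uses windows. Our lower bound is unconditional and holds for an uncontrolled chain.

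Our tools come from the theory of extended formulations (Yannakakis, 1991; Fiorini et al., 2015; Braun et al., 2015; Rothvoß, 2017), which Tiwary et al. (2020) applied to deterministic scheduling. Lemma 1 and the use of the slack $(1-a\cdot b)^2$ are standard there. Lemmas 7 and 10 are variants of bounds of Göös et al. (2018) and Sinha (2018), and we prove them in the error-tolerant form that we need. A recent preprint (arXiv:2612.35578) obtains fully exponential bounds for approximate formulations of several combinatorial problems. We do not use it, but a bound of that strength for stable sets in bounded-degree graphs would remove the logarithm in Theorem 5 through Lemma 6.

**Table 1: Main Notations**

| Symbol | Meaning |
|---|---|
| $M$ | number of hidden states |
| $\beta$, $\lambda$ | discount factor, subsidy |
| $z(\pi)$ | discounted active time in each hidden state under policy $\pi$ |
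| $V(c)$ | optimal value for objective $c$ |
| $N$, $\delta$ | size and accuracy of a formulation |
| $T$ | effective horizon $\ln(1/\delta)/\ln(1/\beta)$ |
| $\eta$ | bound on the probability of an observation error |

## 2 Main Results

### 2.1 Model Formulation

An arm consists of a Markov chain $S(0),S(1),\dots$ on $M$ states, with transition matrix $P$ and initial law $\omega_0$, an error matrix $(\varepsilon_{io})$, and a discount factor $\beta\in(0,1)$. The chain moves by $P$ under both actions. Activation in state $i$ earns $R_i$ and shows symbol $o$ with probability $\varepsilon_{io}$. Passivity earns $\lambda$ and shows nothing.

This is the model of Liu and Jia (2023) in which the observed symbol is the only feedback. The belief $\omega(t)$ is the law of $S(t)$ given the past observations. The set $\Omega(\omega_0)$ of reachable beliefs does not depend on $R$. It is finite in all our lower bounds.

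Consider the stationary policy with passive set $\Omega\subseteq\Omega(\omega_0)$. Starting at $\omega$, compare activating once and then following this policy with resting once and then following it. The differences in discounted active time and in discounted reward, excluding the subsidy, are the marginal work $A^\Omega_\omega$ and the marginal reward $W^\Omega_\omega$.

**Definition 1 (PCL-indexability).** An arm with finitely many reachable beliefs is *PCL-indexable* for $R$ if the beliefs can be listed as $\omega^1,\omega^2,\dots$ so that, with $\Omega_j=\{\omega^1,\dots,\omega^j\}$:

1. $A^{\Omega_j}_\omega>0$ for all $\omega$ and all $j\ge0$;
2. $W^{\Omega_j}_{\omega^j}/A^{\Omega_j}_{\omega^j}$ is nondecreasing in $j$.

Equal indices are allowed, as in Niño-Mora (2001) and in the test of Algorithm 2 of Liu and Jia (2023). Their definition for countable state spaces asks for distinct indices.

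### 2.2 Achievable Region and Its Formulations

For a policy $\pi$, let
$$z_i(\pi)=\mathbb E_\pi\sum_{t\ge0}\beta^t\,\mathbf 1\{\text{active at }t,\ S(t)=i\}.$$
In terms of the performance measures of Liu and Jia, $z(\pi)=\sum_\omega x^1_\omega(\pi)\,\omega$. The subsidy problem has value $\lambda/(1-\beta)+V(R-\lambda\mathbf 1)$, where $V(c)=\sup_\pi c\cdot z(\pi)$. Deterministic policies suffice in this supremum.

**Definition 2 (Formulation).** A *$\delta$-formulation of size $N$* for $\mathcal C\subseteq\mathbb R^M$ consists of a polyhedron $Q$, given by $N$ inequalities and any number of equations, and an affine map $L:Q\to\mathbb R^M$, such that:

1. every $z(\pi)$ is within $\ell_1$-distance $\delta/(1-\beta)$ of $L(Q)$;
2. $c\cdot L(u)\le V(c)+\delta\|c\|_\infty/(1-\beta)$ for all $u\in Q$ and $c\in\mathcal C$.

Unless stated otherwise, $\mathcal C=\mathbb R^M$. By convex separation, the two conditions then say exactly that
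$$\Big|\max_{u\in Q}c\cdot L(u)-V(c)\Big|\le\frac{\delta\|c\|_\infty}{1-\beta}\qquad\text{for all }c. \tag{1}$$

The definition covers every *finite model*, meaning a finite-state arm whose states $g$ carry labels $\omega_g\in\mathbb R^M$ and earn $c\cdot\omega_g$ when activated. Its flow equations and the inequalities $x_g^0,x_g^1\ge0$ define $Q$, and $L=\sum_gx^1_g\omega_g$. The size is twice the number of states. The transitions may come from rounding, interpolation or any other rule.

A *rectangle* in $X\times Y$ is a product of subsets. All implied constants below are absolute.

**Lemma 1.** *Let $X,Y$ be finite sets. Take objectives $c^x\in\mathcal C$, numbers $v_x\ge V(c^x)$ and policies $\pi_y$. Put*
$$\sigma(x,y)=v_x-c^x\cdot z(\pi_y),\qquad \rho=\frac{\delta\max_x\|c^x\|_\infty}{1-\beta}.$$
*Let $\nu,\nu'$ be nonnegative measures on $X\times Y$ with $\nu(\mathcal R)\le\nu'(\mathcal R)+\theta$ for every rectangle $\mathcal R$, where $\theta>0$. Then every $\delta$-formulation for $\mathcal C$ satisfies*
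$$N+1\ge\frac{\int\sigma\,d\nu-\int\sigma\,d\nu'-2\rho\,\nu'(X\times Y)}{\theta\,(\max\sigma+2\rho)}.$$

*Proof.* Choose $u_y\in Q$ with $\|L(u_y)-z(\pi_y)\|_1\le\delta/(1-\beta)$. Then $\tilde\sigma(x,y)=v_x+\rho-c^x\cdot L(u_y)$ lies between $\sigma$ and $\sigma+2\rho$.

The affine function $v_x+\rho-c^x\cdot L(u)$ is nonnegative on $Q$. By Farkas' lemma, it equals on $Q$ a nonnegative combination of the $N$ constraint slacks and the constant 1. Thus $\tilde\sigma$ is a sum of $N+1$ products $f(x)g(y)$ of nonnegative functions.

Each nonzero product, divided by its maximum, is an average of indicators of rectangles formed from level sets of $f$ and $g$. Hence $\int\tilde\sigma\,d(\nu-\nu')\le(N+1)\theta\max\tilde\sigma$, and the claim follows. ∎

### 2.3 PCL-Indexable Arms

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Let $0<\delta\le c_0(1-\beta)^{11}$, and let $T=\ln(1/\delta)/\ln(1/\beta)$ be sufficiently large. Some arm with two symbols and at most $T^2$ states needs $\delta$-formulations of size $2^{\Omega(T)}$. This holds even when $\mathcal C$ is the set of reward vectors for which the arm is PCL-indexable.*

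We first describe the *onset chain* with parameters $n$ and $0<p<1/n$. An onset time $s$ takes each value in $\{0,\dots,n-1\}$ with probability $p$, and is $\infty$ otherwise. The state at epoch $t<n$ is $(s,t)$. From epoch $n$ on, the chain is in an absorbing state. Given weights $w_{st}$ for $0\le s\le t<n$, set
$$R_{(s,t)}=\frac{w_{st}}{p\beta^t}, \tag{2}$$
and give all other states reward 0.

In this subsection the sensor shows 1 if $s=t$ and 0 otherwise. The *plan* $b\in\{0,1\}^n$ of a deterministic policy lists its actions before epoch $n$ along the history in which only 0 is seen. Let $\pi_b$ follow $b$ until it sees 1 and stay active afterwards.

For $a\in\{0,1\}^n$, define $R^a$ by
$$w_{ss}=a_s(3-2|a|),\qquad w_{st}=2a_sa_t\quad(s<t).$$
Then
$$R^a\cdot z(\pi_b)=\sum_sw_{ss}b_s+\sum_{s<t}w_{st}(b_s+b_t-b_sb_t)=\varphi(a\cdot b), \tag{3}$$
where $\varphi(m)=1-(1-m)^2$. Rewards after the onset are nonnegative, so no policy with plan $b$ earns more. In particular, $V(R^a)\le1$.

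**Lemma 3.** *If $p=\beta^n(1-\beta)/(5n^2)$, the arm is PCL-indexable for every $R^a$.*

*Proof.* After symbol 1, and from epoch $n$ on, the belief is a point mass whose successor does not depend on the action. The marginal work there is 1. The other beliefs correspond bijectively to the records $(b_0,\dots,b_{t-1})$ with $t<n$, because the support contains $(s,t)$, for $s<t$, exactly when $b_s=0$.

Put $\zeta=n^2p$ and $\tau(b)=\sum_t\beta^tb_t$. A policy departs from its plan with probability at most $np$. Its discounted active time before epoch $n$ is therefore within $\zeta$ of $\tau(b)$. Let $J_\lambda(b)$ be the largest value of reward minus $\lambda$ times this active time, over policies with plan $b$. By (3),
$$|J_\lambda(b)-\varphi(a\cdot b)+\lambda\tau(b)|\le|\lambda|\zeta. \tag{4}$$

Fix a stationary policy that is optimal at subsidy $\lambda$ from every belief, and a record of length $t$. For $e\in\{0,1\}$, let $b^e$ be the plan that follows the record, takes action $e$ at $t$, and then follows this policy. It maximizes $J_\lambda$ among plans with the same first $t+1$ actions. Consider the property

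$$\text{at most one epoch }u>t\text{ has }b^0_u=1\text{ and }b^1_u=0. \tag{5}$$

It implies $\tau(b^1)-\tau(b^0)\ge\beta^t-\beta^{t+1}>2\zeta$. Changing the action at the record from 0 to 1 then increases the expected discounted active time. So (5) implies that the marginal work at the record is positive.

*Nonzero subsidies.* Let $\lambda\ne0$ and $I^e=\{u>t:a_u=b^e_u=1\}$. The numbers $\beta^u$ for $u<n$, and the gaps between them, are at least $5\zeta$. By (4):

- If $u>t$ and $a_u=0$, then $b^e_u=\mathbf 1\{\lambda<0\}$. Otherwise flipping $b_u^e$ would increase $J_\lambda$.
- The set $I^e$ consists of the $|I^e|$ elements of $\{u>t:a_u=1\}$ with the smallest $\lambda\beta^u$. Otherwise a swap would increase $J_\lambda$.

Thus one of $I^0,I^1$ contains the other. Suppose that $|I^0|\ge|I^1|+2$, so that $a\cdot b^0\ge a\cdot b^1+1$. Choose $u,v\in I^0\setminus I^1$ with $\lambda\beta^u<\lambda\beta^v$. Remove $v$ from $b^0$ and add $u$ to $b^1$. By concavity, the sum of the two values of $\varphi$ does not decrease. By (4), the sum of the two values of $J_\lambda$ increases by at least $5|\lambda|\zeta-4|\lambda|\zeta>0$, a contradiction. This proves (5).

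The advantage of activation at $\omega$ equals $W^\Omega_\omega-\lambda A^\Omega_\omega$ for any optimal passive set $\Omega$. It is continuous and piecewise affine in $\lambda$, and we have shown that its finitely many pieces have negative slopes. It therefore has a unique zero $\lambda_\omega$.

List the beliefs by increasing $\lambda_\omega$. Among tied records of the same length, put lexicographically smaller ones first. Both $\Omega_{j-1}$ and $\Omega_j$ are optimal at $\lambda_{\omega^j}$. Their marginal works are positive if this number is nonzero.

*Zero subsidy.* Take a set in this chain that is optimal at $\lambda=0$. Since $J_0(b)=\varphi(a\cdot b)$, every record of length $u$ with $a_u=0$ has index 0. For $u>t$, the record of $b^1$ is lexicographically larger than that of $b^0$. Our ordering thus gives $b^1_u\ge b^0_u$ whenever $a_u=0$. Also $|I^0|\le1$, because $\varphi$ strictly decreases on $[1,\infty)$. So (5) holds here too.

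All marginal works along the chain are therefore positive. Finally, $\Omega_j$ is optimal at $\lambda_{\omega^j}$, where the advantage at $\omega^j$ vanishes. The ratio in Definition 1 thus equals $\lambda_{\omega^j}$, which is nondecreasing. ∎

**Lemma 4 (Razborov, 1992; see also Braun et al., 2015).** *Let $n=4l-1$ be large. Let $\nu_i$ be uniform on the pairs $a,b\in\{0,1\}^n$ with $|a|=|b|=l$ and $a\cdot b=i$. There is a constant $C$ such that every rectangle satisfies $\nu_0(\mathcal R)\le C\nu_1(\mathcal R)+2^{-\Omega(n)}$.*

*Proof of Theorem 2.* Let $n$ be the largest integer at most $T/4$ with $n\equiv3\pmod4$. Use the arm of Lemma 3, which has $n(n+1)+1$ states. Apply Lemma 1 with objectives $R^a$, bounds $v_a=1$ and policies $\pi_b$. By (3), $\sigma(a,b)=(1-a\cdot b)^2$.

We have $\|R^a\|_\infty\le2n/(p\beta^n)$, $\beta^{2n}\ge\sqrt\delta$ and $n\le\ln(1/\delta)/(1-\beta)$. Hence
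$$\rho\le\frac{10n^3\delta}{\beta^{2n}(1-\beta)^2}\le\frac{10\sqrt\delta\,\ln^3(1/\delta)}{(1-\beta)^5}\le10\,c_0^{5/11}\,\delta^{1/22}\ln^3(1/\delta).$$
The function $\delta^{1/22}\ln^3(1/\delta)$ is bounded on $(0,1)$, so $2C\rho\le1/2$ for small $c_0$. The slack $\sigma$ is 1 under $\nu_0$, is 0 under $\nu_1$, and never exceeds $n^2$. Lemma 1 with $\nu=\nu_0$ and $\nu'=C\nu_1$ gives $N\ge2^{\Omega(n)}$. ∎

### 2.4 Number of Hidden States

The arm above has about $n^2$ states, so its bound is exponential only in $\sqrt M$. We now bring the exponent close to $M$.

**Theorem 5.** *Let $M$ be large, $\beta=1-1/M$ and $\delta=M^{-5}$. Some arm with $M$ states and two symbols needs $\delta$-formulations of size $2^{\Omega(M/\log M)}$.*

The saving comes from sending all delayed payments through one shared line of states.

**Lemma 6.** *Let $\mathcal G$ be a graph on $\{0,\dots,n-1\}$ with degrees at most $\Delta$, where $\Delta\ge1$. There are an arm with $3n+1$ states and two symbols, and policies $\pi_b$, with the following property. For each $a\in\{0,1\}^n$, some $R^a$ with $\|R^a\|_\infty\le\Delta(n+1)\beta^{-n}$ satisfies*
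$$R^a\cdot z(\pi_b)=a\cdot b\ \text{ for all stable sets }b,\qquad V(R^a)=\max_{b\text{ stable}}a\cdot b.$$

*Proof.* The states are $\mathrm{wait}_t$, $\mathrm{onset}_t$ and $\mathrm{delay}_t$ for $0\le t<n$, and an absorbing state. Draw $s$ as before, with $p=1/(n+1)$. The chain is in $\mathrm{wait}_t$ at epochs $t<\min(s,n)$. It is in $\mathrm{onset}_s$ at epoch $s$, or is absorbed at epoch $n$ if $s=\infty$.

From $\mathrm{onset}_s$, for each neighbour $t>s$, the chain moves to $\mathrm{delay}_{t-s-1}$ with probability $\beta^{n-t}/\Delta$. With the remaining probability it is absorbed. The delay states count down, so $\mathrm{delay}_0$ is reached at epoch $t$, and absorption follows. This is a time-homogeneous Markov chain. The sensor shows 1 exactly in the onset states.

Give $\mathrm{delay}_0$ reward $\Delta/(p\beta^n)$, give $\mathrm{onset}_s$ reward $(a_s-\deg s)/(p\beta^s)$, and give other states reward 0. Staying active after symbol 1 is optimal. The policy $\pi_b$, defined as before, earns
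$$\sum_s(a_s-\deg s)b_s+\sum_{\{s,t\}\in\mathcal G}(b_s+b_t-b_sb_t)=a\cdot b-\sum_{\{s,t\}\in\mathcal G}b_sb_t.$$
Deleting an endpoint of an edge inside $b$ does not decrease this value. So a stable set attains the maximum. ∎

Following Göös et al. (2018), we obtain $\mathcal G$ from inconsistent parity constraints. Let $k=2^m$. Let $\Gamma$ be the butterfly graph on $\mathcal V=\{0,\dots,m\}\times\mathbb F_2^m$, in which $(l-1,t)$ is joined to $(l,t)$ and $(l,t+e_l)$. Replace each edge by 51 parallel edges with colours $1,\dots,51$. This graph is connected and has bounded degree.

Let $x$ and $y$ assign pairs $(x'_e,x''_e)$ and $(y'_e,y''_e)$ in $\mathbb F_2^2$ to each edge $e$. Fix a vertex $r$ and put
$$\chi_e=x'_ey'_e+x''_e+y''_e,\qquad \mathrm{viol}(x,y)=\mathbf 1_r+\partial\chi\in\mathbb F_2^{\mathcal V},$$
where $\partial\chi(v)=\sum_{e\ni v}\chi_e$. The vector $\mathrm{viol}(x,y)$ has odd weight, and every vector of odd weight occurs.

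For odd $j$, define a law $\mu_j$ as follows. Draw independent uniform vertices $v_1,\dots,v_j$ on level $m$. Then draw $(x,y)$ uniformly subject to $\mathrm{viol}(x,y)=\sum_i\mathbf 1_{v_i}$. Comparing three such laws is an idea of Rothvoß (2017).

**Lemma 7.** *There is a constant $C$ such that every rectangle $\mathcal R=X'\times Y'$ satisfies*
$$\mu_3(\mathcal R)\le\tfrac1{50}\mu_{51}(\mathcal R)+C\mu_1(\mathcal R)+32e^{-k/2048}.$$

*Proof.* We write $\mu_j$ for $\mu_j(\mathcal R)$ in inequalities.

*Step 1: a common experiment.* Draw $t_0,d_1,\dots,d_{51}$ independently and uniformly from $\mathbb F_2^m$. Let $\Lambda_{t,i}$ be the path of length $m$ and colour $i$ from $(0,t)$ to $(m,t+d_i)$. These paths are edge-disjoint, since paths of one colour are translates of each other.

Give each $t\in\mathbb F_2^m$ an independent uniform type, A or B. Draw $\chi^0$ uniformly subject to $\mathbf 1_r+\partial\chi^0=\mathbf 1_{(0,t_0)}$. Draw independent uniform bits $\alpha_e,\gamma_e,\psi_e$ for each edge. Denote all these choices by $\mathcal P$.

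For edge vectors $a,b$, use the masking of Beaver (1991):
$$x(a)_e=\big(a_e+\alpha_e,\ (a_e+\alpha_e)\gamma_e+\psi_e+\chi^0_e\big),\qquad y(b)_e=\big(b_e+\gamma_e,\ b_e\alpha_e+\psi_e\big).$$
This pair has $\chi_e=\chi^0_e+a_eb_e$, and the bits $x'_e,y'_e,y''_e$ are independent and uniform. For fixed $t_0,a,b$, the pair is therefore uniform subject to $\mathrm{viol}=\mathbf 1_{(0,t_0)}+\partial(a\wedge b)$.

For $U\subseteq[51]$, define a random edge vector $a^U$. On $\Lambda_{t_0,i}$ it equals $\mathbf 1\{i\in U\}$. On each $\Lambda_{t,i}$ with $t\ne t_0$ of type A, it equals a fresh uniform bit, one per path. Elsewhere it is 0. Define $b^U$ independently in the same way, using type B. Put
$$f_U=\Pr[x(a^U)\in X'\mid\mathcal P],\qquad g_U=\Pr[y(b^U)\in Y'\mid\mathcal P],$$
and write $f_*,g_*$ when $U=[51]$. The vector $a^U\wedge b^{U'}$ is the indicator of the paths $\Lambda_{t_0,i}$ with $i\in U\cap U'$. Hence
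$$\mathbb E f_Ug_{U'}=\mu_{|U\cap U'|}\qquad\text{when }|U\cap U'|\text{ is odd}. \tag{6}$$

*Step 2: passing from a triple to all colours.* For every triple $U$ and every $\xi>0$, we claim that
$$\mathbb E|f_U-f_*|g_U\le4\xi\mu_3+4e^{-\xi^2k/2}, \tag{7}$$
and that the same bound holds for $\mathbb Ef_U|g_U-g_*|$.

Let $D_t=\bigcup_{i\notin U}\Lambda_{t,i}$. Define a *move at $t$* on pairs $(x,y)$. For type A, it adds $(1,y'_e)$ to $x_e$ for all $e\in D_t$. For type B, it adds $(1,x'_e)$ to $y_e$ for all $e\in D_t$. The moves are commuting involutions that preserve $\chi$.

Start from $(x,y)=(x(a^U),y(b^U))$. For $u\in\{0,1\}^{\mathbb F_2^m}$, let $F(u)$ be the indicator that the pair lies in $\mathcal R$ after the moves at all $t$ with $u_t=1$. Put $\hat F(t)=\mathbb E_uF(u)(-1)^{u_t}$.

On this pair, the move at $t$ adds $\mathbf 1_{D_t}$ to $a^U$ or $b^U$, according to the type. For $t\ne t_0$, this preserves the law of $(a^U,b^U)$ given $\mathcal P$. If $t_0$ has type A, the move at $t_0$ turns $a^U$ into $a^{[51]}$. In that case,
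$$(f_U-f_*)g_U=2\,\mathbb E[\hat F(t_0)\mid\mathcal P].$$
The left side does not depend on the type of $t_0$. Thus the left side of (7) is at most $4\mathbb E|\hat F(t_0)|$. The same argument with type B applies to $\mathbb Ef_U|g_U-g_*|$.

The function $F$ is determined by $(x,y)$, the types and $(d_i)_{i\notin U}$. Given $t_0$, the types and $(d_i)_{i\notin U}$, the pair $(x,y)$ has law $\mu_3$, because the three points $t_0+d_i$ with $i\in U$ are independent and uniform. So $t_0$ is independent of $F$. Also $\mathbb E\,\mathbb E_uF(u)=\mu_3$, since moves preserve this law.

For fixed $F$, we can write $k^{-1}\sum_t|\hat F(t)|=\mathbb E_u[F(u)Z(u)]$, where $Z$ is an average of $k$ independent uniform signs. By Hoeffding's inequality, this is at most $\xi\,\mathbb E_uF+e^{-\xi^2k/2}$. This proves the claim.

*Step 3: counting triples.* Fix $\mathcal P$, and let $B=\binom{51}3$. Call a triple $U$ *good* if $|f_U-f_*|\le f_U/2$ and $|g_U-g_*|\le g_U/2$. A good triple has $f_Ug_U\le4f_*g_*$. Any other triple has $f_Ug_U\le2|f_U-f_*|g_U+2f_U|g_U-g_*|$.

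If two good triples $U,U'$ meet in exactly one element, then $4f_*g_*\le9f_Ug_{U'}$. Otherwise the incidence vectors of the good triples are orthonormal over $\mathbb F_2$, so there are at most 51 of them. In both cases, summing over triples gives
$$\sum_Uf_Ug_U\le204f_*g_*+9B\sum_{|U\cap U'|=1}f_Ug_{U'}+2\sum_U\big(|f_U-f_*|g_U+f_U|g_U-g_*|\big).$$
Take expectations, divide by $B$, and use (6) and (7) with $\xi=1/32$:
$$\mu_3\le\frac{204}B\mu_{51}+9B^2\mu_1+\frac12\mu_3+16e^{-k/2048}.$$
Since $408/B<1/50$, the lemma follows. ∎

*Proof of Theorem 5.* Let $\mathcal G$ have a node for each $v\in\mathcal V$ and each assignment of values $y_e$ to the edges at $v$. Join two nodes if they disagree on an edge. This graph has bounded degree and $n=\Theta(k\log k)$ nodes. Take the largest $m$ with $3n+1\le M$, so that $k=\Theta(M/\log M)$. Pad the arm of Lemma 6 with unreachable states.

Given $x$, give a node weight 1 if its assignment makes $\mathrm{viol}$ vanish at its vertex, and weight 0 otherwise. A stable set has at most one node per vertex, and its assignments extend to a full $y$. Its weight is thus at most $v_x=|\mathcal V|-1$. The nodes consistent with a given $y$ form a stable set of weight $|\mathcal V|-|\mathrm{viol}(x,y)|$.

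Lemma 6 now provides objectives and policies with $\sigma=|\mathrm{viol}|-1$ and $\rho=O(M^{-3})$. The mean of $\sigma$ is 0 under $\mu_1$, at least $2-6/k$ under $\mu_3$, and at most 50 under $\mu_{51}$. Apply Lemmas 1 and 7 with $\nu=\mu_3$ and $\nu'=\mu_{51}/50+C\mu_1$. The numerator is at least $1-o(1)$ and $\max\sigma\le M$, so $N\ge2^{\Omega(k)}$. ∎

### 2.5 Accurate Sensors

Call a sensor *$\eta$-accurate* if its symbols are the states and $\varepsilon_{ii}\ge1-\eta$ for all $i$.

**Theorem 8.** *Let $M$ be large, $\beta=1-1/M$, $\delta=M^{-5}$ and $M^{-1/10}\le\eta\le1/8$. Some arm with $M$ states and an $\eta$-accurate sensor needs $\delta$-formulations of size $M^{\Omega(\log M/\log(1/\eta))}$.*

Use the onset chain with $p=1/(n+1)$, and add two unreachable states named 0 and 1. With probability $1-\eta$, the sensor reports the true state. Otherwise it reports 1 if $s=t$, and 0 if not. Before epoch $n$, any report other than 0 reveals $s$. Let $\pi_b$ now follow the plan $b$ until $s$ is revealed, and afterwards activate exactly at epochs $t>s$.

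The player is likely to learn $s$ quickly, so only plans with few activations can carry the lower bound. Split the first $n=kq$ epochs into $k$ consecutive blocks of length $q$. Call a plan *transversal* if it activates exactly once in each block.

**Lemma 9.** *Suppose that $\eta\le1/8$, $k\ge1$, $(3/\eta^3)^k\le q$ and $\beta^n\ge1/2$. For each $a\in\{0,1\}^n$, there are $R^a$ with $\|R^a\|_\infty\le96n^6$ and $v_a\ge V(R^a)$ such that*
$$v_a-R^a\cdot z(\pi_b)=(1-a\cdot b)^2\qquad\text{for every transversal }b.$$

*Proof.* Consider rewards (2) with $w_{ss}\le0$ and $w_{st}\ge0$ for $s<t$. Then $\pi_b$ is optimal among policies with plan $b$. Put $G_{su}=\sum_{t=u}^{n-1}w_{st}$ for $s<u\le n$, and $N_u=\sum_{t<u}b_t$.

An onset time $s$ is still unrevealed at the start of epoch $u$ with probability $\eta^{N_u}$, unless $s<u$ and $b_s=1$, when the probability is 0. Credit each planned activation with its immediate reward and, if it reveals $s$, with all later rewards. Summing over $s<u$, $s=u$ and $s>u$ shows that $\pi_b$ earns
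$$\sum_ub_u\eta^{N_u}\Big(\ell_u-\sum_{s<u}b_s\kappa_{su}\Big), \tag{8}$$
where
$$\kappa_{su}=G_{su}-\eta G_{s,u+1},\qquad \ell_u=w_{uu}+G_{u,u+1}+\sum_{s<u}\kappa_{su}+(1-\eta)\sum_{u<s<n}G_{s,s+1}. \tag{9}$$

Let $j(u)\in[k]$ be the block of $u$, and let $K_j=6n^3\eta^{-k}(3/\eta)^{k-j}$. We prescribe
$$\kappa_{su}=2K_{j(u)}\mathbf 1\{j(s)=j(u)\}+2(n-u)+2a_sa_u\eta^{k-j(u)},$$
$$\ell_u=K_{j(u)}+2(n-u)(j(u)-1)+a_u\eta^{k-j(u)}.$$

These values come from weights with the required signs. Solving (9) gives $G_{su}=\sum_{t=u}^{n-1}\eta^{t-u}\kappa_{st}$. This is nonincreasing in $u$, because $\kappa_{su}$ is nonnegative and nonincreasing in $u$. Hence $w_{su}\ge0$ for $s<u$.

The second equation in (9) determines $w_{uu}$. Earlier blocks contribute at least $2(n-u)(j(u)-1)$ to $\sum_{s<u}\kappa_{su}$. A neighbour of $u$ in its own block contributes at least $2K_{j(u)}$, through $\kappa_{u-1,u}$ or through $G_{u,u+1}\ge\kappa_{u,u+1}$. Together these are at least $\ell_u$, so $w_{uu}\le0$.

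For a transversal plan, (8) equals $V_0+\eta^{k-1}\varphi(a\cdot b)$, where $V_0=\sum_j\eta^{j-1}K_j$.

For any other plan, let $j$ be the first block that does not have exactly one activation. The terms of (8) that contain no $K_i$ total at most $3n^3$. Among the other terms, each block $i<j$ gives $\eta^{i-1}K_i$. Block $j$ gives at most $\eta^{j-1}(1-\eta)K_j$, and each block $i>j$ gives at most $\eta^{j-1}K_i$. Since $\sum_{i>j}K_i\le\eta K_j/2$, the value is at most
$$V_0-\eta^jK_j/2+3n^3\le V_0.$$

Multiply all rewards by $\eta^{1-k}$, and take $v_a=\eta^{1-k}V_0+1$. This gives the required slack and $v_a\ge V(R^a)$. Before scaling, $\kappa_{su}\le3K_1$, $G_{su}\le4K_1$ and $|w_{st}|\le4nK_1$. Also $\eta^{1-k}K_1\le6n^3(3/\eta^3)^k\le6n^4$ and $p\beta^t\ge1/(4n)$. Hence $\|R^a\|_\infty\le96n^6$. ∎

Let $\nu_0$ be the law of a uniform transversal $b$ together with a uniform $a$ subject to $a\cdot b=0$. Obtain $\nu_1$ by then choosing a uniform block and setting $a_u=1$ at the epoch $u$ that $b$ selects there.

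**Lemma 10.** *If $q$ is large and $1\le k\le\ln q$, every rectangle $\mathcal R=X'\times Y'$ satisfies $\nu_0(\mathcal R)\le4\nu_1(\mathcal R)+q^{-k/10}$.*

*Proof.* Draw $(a,b)$ from $\nu_0$. Let $a^j\in\{0,1\}^q$ be block $j$ of $a$, and let $i_j\in[q]$ be the position selected by $b$ there. For each $j$ independently, a fair coin decides whether $a^j$ or $i_j$ is disclosed. Let $\mathcal P$ denote the coins and disclosed values, and $\mathcal P_{-j}$ those outside block $j$.

Given $\mathcal P_{-j}$, the parts of $a$ and $b$ outside block $j$ are independent of each other and of $(a^j,i_j)$. Let $f_j(\alpha)$ be the conditional probability that $a\in X'$ when $a^j$ is set to $\alpha$. Define $g_j(i)$ likewise for $b\in Y'$. Let $f_j^{i,e}$ be the mean of $f_j$ on $\{\alpha:\alpha_i=e\}$. Then
$$\nu_e(\mathcal R)=\mathbb E\,f_j^{i,e}g_j(i),\qquad e=0,1,$$
with $j$ and $i$ uniform.

Call $i$ *bad for $j$* if $f_j^{i,0}>3f_j^{i,1}+q^{-k}$. If some position is bad, $f_j$ has mean at least $q^{-k}/2$. Since $f_j\le1$, the law proportional to $f_j$ then has entropy at least $q-\log_2(2q^k)$. Under that law, each bad coordinate equals 1 with probability below $1/4$, so its entropy is below $5/6$. By subadditivity, at most $D=6\log_2(2q^k)$ positions are bad. Separating good and bad positions gives
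$$\nu_0(\mathcal R)\le3\nu_1(\mathcal R)+q^{-k}+\Pr[(a,b)\in\mathcal R,\ i_j\text{ bad for }j].$$

Let $Z$ count the blocks $j$ in which $a^j$ is disclosed and $i_j$ is bad. The last event does not involve the coin of block $j$, so its probability is
$$\frac2k\,\mathbb E[\mathbf 1_{\mathcal R}Z]\le\frac14\nu_0(\mathcal R)+2\Pr[Z\ge k/8].$$

Given $\mathcal P$, the bad sets are fixed, and the undisclosed $i_j$ are independent and uniform on the zeros of $a^j$. Every $a^j$ has at least $q/4$ zeros, except with total probability at most $ke^{-q/8}$. A union bound gives
$$\Pr[Z\ge k/8]\le ke^{-q/8}+2^k(4D/q)^{k/8}.$$
Since $D=O(\ln^2q)$, the lemma follows for large $q$. ∎

*Proof of Theorem 8.* Take $q=\lfloor M^{1/3}\rfloor$ and $k=\lfloor\ln q/\ln(3/\eta^3)\rfloor$. For large $M$, we have $1\le k\le\ln q$, $n(n+1)+3\le M$ and $\beta^n\ge1/2$. Pad the arm to $M$ states. Lemma 9 gives the slack $(1-a\cdot b)^2\le k^2$ with $\rho\le96/M$. Lemmas 1 and 10 then give
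$$N+1\ge\frac{(1-8\rho)\,q^{k/10}}{k^2+2\rho}=M^{\Omega(k)}.\qquad∎$$

## 3 The Application to Approximate State Spaces

In this section, we show that finite models nearly attain the three lower bounds.

### 3.1 Truncated Trees and Euclidean Nets

The following standard estimates cover the two reductions used by Liu and Jia (2023).

**Lemma 11.** *Every arm with two symbols has a $\delta$-formulation of size at most $3^{\lceil T\rceil}+1$. Every arm has one of size at most $2(1+2/\varepsilon)^M$, where $\varepsilon=\delta(1-\beta)/\sqrt M$.*

*Proof.* For the first claim, take as states the histories of length below $\lceil T\rceil$, labelled by their beliefs. There are at most $(3^{\lceil T\rceil}-1)/2$ of them. Add an absorbing state with label 0. The omitted epochs contribute at most $\beta^T/(1-\beta)=\delta/(1-\beta)$ to $\|z(\pi)\|_1$.

For the second claim, take a maximal $\varepsilon$-separated subset of $\Omega(\omega_0)$ that contains $\omega_0$. Round every update to a nearest point of this set. A volume comparison bounds its cardinality by $(1+2/\varepsilon)^M$.

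As a function of the initial belief, the optimal value is a supremum of linear functions whose coefficients are at most $\|c\|_\infty/(1-\beta)$ in absolute value. It thus satisfies the Bellman equation of the finite model up to $\varepsilon\sqrt M\|c\|_\infty/(1-\beta)$. By contraction, the two values differ by at most $\varepsilon\sqrt M\|c\|_\infty/(1-\beta)^2$, which is (1). ∎

### 3.2 Observation Windows

With an accurate sensor, the last few observations nearly determine the belief.

**Lemma 12.** *Fix an $\eta$-accurate sensor, a deterministic policy and an epoch $t$. Let $O$ be the record before $t$, and let $\mathcal E$ be the event that it contains exactly $k$ observations. Let $\omega_\mu(O)$ be the law of $S(t)$ given $O$ under the initial law $\mu$. Then, with $\bar\mu$ uniform,*
$$\mathbb E_\mu\big[\mathbf 1_{\mathcal E}\|\omega_\mu(O)-\omega_{\bar\mu}(O)\|_1\big]\le4M(4\eta)^{k/2}.$$

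*Proof.* By convexity and $\mu\le M\bar\mu$, the left side is at most
$$M\,\mathbb E_{\bar\mu}\big[\mathbf 1_{\mathcal E}\|\omega_{S(0)}(O)-\omega_{\bar\mu}(O)\|_1\big],$$
where $\omega_i$ uses the point mass at $i$. Given $O$, the mean of this norm is the $\ell_1$-distance between the law of $(S(0),S(t))$ and the product of its marginals.

Given $O$, the hidden path is an inhomogeneous Markov chain. Take two conditionally independent copies $S,S'$. Exchanging their continuations at their first meeting preserves their joint law. The distance is therefore at most twice the conditional probability that they have not met by epoch $t$.

On $\mathcal E$, if they have not met, one copy disagrees with at least $k/2$ observations. Each copy has the true joint law with $O$, under which every observation is wrong with conditional probability at most $\eta$. So this event has probability at most $2\cdot2^k\eta^{k/2}$. ∎

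We can now state the complete result.

**Theorem 13.** *The worst-case size of a smallest $\delta$-formulation satisfies the following bounds.*

1. *For two symbols, $\delta\le c_0(1-\beta)^{11}$ and large $T$, it is $2^{\Theta(T)}$. This remains true when $\mathcal C$ is restricted to PCL-indexable rewards.*
2. *For large $M$, $\beta=1-1/M$ and $\delta=M^{-5}$, it lies between $2^{\Omega(M/\log M)}$ and $2^{O(M\log M)}$.*
3. *In the setting of part 2, for $\eta$-accurate sensors with $M^{-1/10}\le\eta\le1/8$, it is $M^{\Theta(\log M/\log(1/\eta))}$. For smaller $\eta$, it is polynomial in $M$.*

*Proof.* The lower bounds are Theorems 2, 5 and 8. Lemma 11 gives the first two upper bounds.

For the third, let $H=\lceil M\ln(2/\delta)\rceil$. A state of the finite model records the epoch $t<H$, together with the epochs and symbols of the last $k$ observations. If fewer than $k$ have been made, it records all of them and its label is the true belief. Otherwise its label is the belief computed from the uniform law at the epoch of the oldest retained observation.

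On activation, the model draws a symbol according to its label. At epoch $H$ it enters an absorbing state with label 0. Every window that occurs in either process has positive probability under the uniform law, so the labels are well defined. There are at most $H(1+HM)^k+1$ states.

Fix a deterministic policy and $t<H$. For each possible epoch of the oldest retained observation, condition on the earlier history and apply Lemma 12. Summing over these epochs shows that the expected $\ell_1$-distance between $\omega(t)$ and the label is at most $d=4HM(4\eta)^{k/2}$.

Couple the two processes one symbol at a time. Their histories before $H$ then differ with probability at most $Hd/2$. Hence their performance vectors differ in $\ell_1$ by at most
$$\frac{2Hd+\beta^H}{1-\beta}.$$
Here $\beta^H\le\delta/2$ and $4\eta\le\eta^{1/3}$. Some $k=O(\log M/\log(1/\eta))$ therefore makes the numerator at most $\delta$, which gives (1) with size $M^{O(k)}$. A sensor with smaller $\eta$ is also $M^{-1/10}$-accurate, which proves the last assertion. ∎

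## 4 Conclusion and Future Work

In this paper, we bounded how far the finite approximations of Liu and Jia (2023) can be compressed. Among LPs built from the dynamics alone, the truncated tree has the best possible exponent up to a constant factor, even for PCL-indexable arms. The Euclidean net has the best possible exponent up to logarithmic factors. Every fixed positive observation error rules out a polynomial worst-case size.

Several questions remain. Our lower bounds need inverse-polynomial accuracy, and we have not settled constant $\delta$ or closed the logarithmic gap in part 2 of Theorem 13. We verified PCL-indexability only for the arms of Theorem 2. The constants are far from optimized, so the bounds say little about arms with a handful of states. Finally, they do not apply to methods that adapt the approximation to a given reward vector, or that return indices without approximating values. In the worst case, a substantially more efficient method must use one of these freedoms or go beyond a single LP.
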